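# Value-Directed Compression without Self-Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for value-directed compression require the compressed belief to predict rewards and its own successor. We remove both requirements and ask only that it suffice to choose a good plan. We show that if any continuous map of the belief simplex into $k$ dimensions has this property, then the optimal value function is nearly determined by the beliefs supported on $k+1$ states. For fixed $k$, this gives a polynomial-time algorithm whose value error is bounded in terms of the best $k$-dimensional compression, linear or not, without that compression being supplied. We also identify the smallest linear compression that preserves optimal decisions, give a global guarantee for finding lossy linear compressions, and turn these into small controllers. Under standard complexity assumptions, the first algorithm's exponent and error factor are essentially optimal.

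## 1 Introduction

The difficulty of solving a partially observable Markov decision process (POMDP) grows rapidly with the dimension of its belief space. Yet much of the information in a belief may have no bearing on what the agent should do. One would like the cost of planning to reflect only the part that does.

Poupart and Boutilier [11] showed that a compression loses nothing if it predicts the reward and the next compressed belief. The smallest linear compression of this kind is a Krylov subspace. They also bounded the error when the predictions are approximate, and proposed a local search for minimizing the bound. Wang et al. [15] observed that the bound is infinite when the compressed dynamics diverge. Reward-predictive state representations [2] and approximate information states [14] rest on similar prediction conditions. Nonlinear compressions [13] can be much smaller, but come with no guarantee relative to the best compression. Efficient planning is known when the whole process has low rank [4], or when all reachable beliefs have a small cover [6].

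In this paper we measure a compression $f$ only by its *decision loss* $\ell(f)$, the regret that an agent cannot avoid if it must choose a plan knowing only $f(b)$. Our main result (Theorem 3) is an algorithm, polynomial for fixed $k$, that computes the optimal value function to within
$$\frac{\ell(f)}{1-\gamma}+\epsilon$$
simultaneously for every continuous $f$ of dimension $k$. Up to $\epsilon$, its error is also at most twice the *global minimum* of the bound in [11]. The key step is a fixed-point argument (Theorem 1).

We characterize the linear compressions with zero decision loss (Theorem 2). These can have one dimension when the Krylov subspace is the whole space. We then show how to find linear compressions (Theorem 4) and how to act with them (Theorem 5). Finally, we prove lower bounds (Theorem 6).

## 2 Background and Notation

### 2.1 POMDPs

A POMDP has $n\ge2$ states $\mathcal S$, actions $\mathcal A$, observations $\mathcal Z$, rewards $R^a\in[0,1]^{\mathcal S}$, matrices $T^{a,z}_{ss'}=Pr(s',z\mid s,a)$, and a discount factor $0\le\gamma<1$. We write $H=1/(1-\gamma)$. Beliefs are row vectors in the simplex $\Delta$. The point mass at $s$ is $e_s$, and $|y|$ is the $\ell_1$ norm.

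A *plan* $\pi$ consists of an action $a$ and a plan $\pi_z$ for each observation. Its value vector satisfies $\alpha^\pi=R^a+\gamma\sum_zT^{a,z}\alpha^{\pi_z}$. The vectors of randomized plans form a compact convex set $\mathcal V\subseteq[0,H]^{\mathcal S}$, and $V^*(b)=\max_{\alpha\in\mathcal V}b\alpha$.

We extend value functions to all nonnegative vectors by homogeneity. Then $V^*$ is convex, nondecreasing and $H$-Lipschitz in $\ell_1$. It is the fixed point of the Bellman operator
$$(\mathcal LU)(b)=\max_a\Big[bR^a+\gamma\sum_zU(bT^{a,z})\Big].$$
Inequalities between value functions are understood on $\Delta$. If $U\le U'+c$, then $\mathcal LU\le\mathcal LU'+\gamma c$.

### 2.2 Compressions and Decision Loss

A *compression of dimension* $k<n$ is a continuous map $f:\Delta\to\mathbb R^k$. (Without continuity, one real number could encode the entire belief.) Its *fibers* are the sets $f^{-1}(x)$. For a compact convex set $\Gamma\subset\mathbb R^{\mathcal S}$, define
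$$U_\Gamma(b)=\max_{\alpha\in\Gamma}b\alpha,\qquad 
\ell_\Gamma(f)=\sup_{x\in f(\Delta)}\ \min_{\alpha\in\Gamma}\ \max_{b\in f^{-1}(x)}\big[U_\Gamma(b)-b\alpha\big].$$
The *decision loss* is $\ell(f)=\ell_{\mathcal V}(f)$, and $f$ is *decision-lossless* if $\ell(f)=0$. An agent that starts from $f(b)$ and afterwards receives only observations has worst-case regret at least $\ell(f)$, however it updates its memory.

Suppose the value of every plan can be estimated from $f(b)$ with error $\epsilon_V$. Choosing a plan by its estimate shows that $\ell(f)\le2\epsilon_V$. Hence a compression satisfying the lossless conditions of [11] is decision-lossless.

A compression is *linear* if $f(b)=bF$ for an $n\times k$ matrix $F$. In [11], $F$ is accompanied by compressed parameters $\tilde R^a$ and $\tilde T^{a,z}$, whose value vectors satisfy $\tilde\alpha^\pi=\tilde R^a+\gamma\sum_z\tilde T^{a,z}\tilde\alpha^{\pi_z}$. Let
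$$\epsilon_R=\max_a\|R^a-F\tilde R^a\|_\infty,\qquad \epsilon_T=\max_{a,z}\|T^{a,z}F-F\tilde T^{a,z}\|_\infty .$$
In this notation, Theorem 3 of [11] reads
$$\sup_\pi\|\alpha^\pi-F\tilde\alpha^\pi\|_\infty\le B:=H\Big(\epsilon_R+\gamma|\mathcal Z|\,\epsilon_T\sup_\pi\|\tilde\alpha^\pi\|_\infty\Big).\tag{1}$$

### 2.3 Sparse Beliefs and Anchors

Let $\Delta_k$ be the set of beliefs with at most $k+1$ nonzero entries. For a compact set $G$ of nonnegative vectors containing every $e_s$, the *envelope* of a continuous function $U$ on $G$ is
$$(E_GU)(b)=\min\Big\{\sum_i\lambda_iU(g_i):\ b=\sum_i\lambda_ig_i,\ \lambda_i\ge0,\ g_i\in G\Big\}.$$
We use only $G=\Delta_k$ and finite $G$. In the finite case this is a linear program (LP). If $U$ is convex and homogeneous, then $E_GU\ge U$.

Given $F$, write $y\sim y'$ when $(y-y')[\mathbf 1,F]=0$, and let $d\le k+1$ be the rank of $[\mathbf 1,F]$. The nonnegative vectors in an equivalence class form a polytope whose vertices have at most $d$ nonzero entries.

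Fix a basis of the column space of $[\mathbf 1,F]$, and choose a set $I$ of $d$ rows maximizing the absolute determinant. By Cramer's rule, each state $s$ has a vector $c_s$ supported on $I$ with
$$e_s\sim c_s,\qquad \|c_s\|_\infty\le1,\qquad c_s\mathbf 1=1.\tag{2}$$
We call the states in $I$ *anchors*, and write $C$ for the matrix with rows $c_s$. This is the barycentric spanner of [1], which is also used in [4].

## 3 Lossless Compressions

Suppose first that $f$ is linear and decision-lossless. Any belief is a mixture of the vertices of its fiber. These vertices lie in $\Delta_k$, and one plan is optimal at all of them. So $V^*$ can be recovered from its values on $\Delta_k$, a set that does not depend on $f$.

For nonlinear $f$ this argument fails, since a fiber may contain no sparse belief at all. The conclusion nevertheless holds, with the same sparsity. We state it with an error term for later use. The proof uses the classical device of mapping a space into the nerve of a cover.

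**Theorem 1** *For every compression $f$ of dimension $k$ and every compact convex $\Gamma$,*
$$U_\Gamma\le E_{\Delta_k}U_\Gamma\le U_\Gamma+\ell_\Gamma(f).$$
*In particular, if $f$ is decision-lossless, then $V^*=E_{\Delta_k}V^*$.*

**Proof** Write $U=U_\Gamma$. The graph of $U$ over $\Delta_k$ has a compact convex hull. So $E_{\Delta_k}U$ is closed and convex, and is the supremum of its affine minorants. It therefore suffices to fix $\delta>\ell_\Gamma(f)$ and a vector $\beta$ with
$$b\beta\le U(b)\quad\text{for all }b\in\Delta_k,\tag{3}$$
and to prove $b\beta\le U(b)+\delta$ on all of $\Delta$.

We first choose good vectors continuously. Let $X=f(\Delta)$. For each $x\in X$, pick $\alpha_x\in\Gamma$ with $U(b)-b\alpha_x<\delta$ on the fiber of $x$. The beliefs violating this inequality form a compact set whose image misses $x$. So the inequality also holds on the fibers of all points near $x$. Combining finitely many $\alpha_x$ by a partition of unity gives a continuous map $\bar\alpha:X\to\Gamma$ with
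$$b\,\bar\alpha(f(b))>U(b)-\delta\quad\text{for all }b\in\Delta.\tag{4}$$

Now suppose $b_0\beta>U(b_0)+\delta$ for some belief $b_0$. Then $b_0\bar\alpha(x)<b_0\beta-\delta$ for every $x$. Hence the relatively open sets
$$O_s=\{x\in X:\ \bar\alpha(x)_s<\beta_s-\delta\},\qquad s\in\mathcal S,$$
cover $X$.

By Lebesgue's number lemma, we can triangulate $\mathbb R^k$ so finely that the open star of each vertex meets $X$ inside a single $O_s$. Label the vertex with such an $s$. For $x\in X$, let $h(x)_s$ be the sum of the barycentric coordinates of $x$ at vertices labelled $s$. A simplex has at most $k+1$ vertices, so $h$ is a continuous map from $X$ to $\Delta_k$. Moreover, $h(x)_s>0$ implies $x\in O_s$.

By Brouwer's theorem, $h\circ f:\Delta\to\Delta$ has a fixed point $b$. It lies in $\Delta_k$, and $f(b)\in O_s$ for every $s$ in its support. Using Eq. 3,
$$b\,\bar\alpha(f(b))<b\beta-\delta\le U(b)-\delta,$$
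which contradicts Eq. 4. ∎

### 3.1 Linear Compressions

For linear compressions, decision-losslessness has an exact description. Let $\mathcal V^*$ be the closure of the set of vectors that are the unique optimum in $\mathcal V$ at some belief of full support. Let $D^*$ be the span of the differences of vectors in $\mathcal V^*$. Differences of optimal vectors were used to analyze belief monitoring in [10], and action contrasts play a related role in [9].

**Theorem 2** *A linear compression $F$ is decision-lossless iff the range of $[\mathbf 1,F]$ contains $D^*$. The least possible dimension is therefore $\dim(D^*+\mathbb R\mathbf 1)-1$.*

**Proof** The function $V^*$ is differentiable on a dense subset of the open orthant, and at each such point its gradient is the unique optimal vector. By continuity, $V^*(b)=\max_{\alpha\in\mathcal V^*}b\alpha$. If the range contains $D^*$, all beliefs in a fiber rank the vectors of $\mathcal V^*$ identically, so they share an optimal plan.

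Conversely, let $\ell(F)=0$ and $u\sim0$. By homogeneity, $V^*$ is affine along every line in direction $u$ within the orthant. Convolve $V^*$ with a smooth probability density of small support. On a slightly smaller orthant the result is smooth, convex and affine along $u$. Its Hessian $Q$ is positive semidefinite with $uQu^\top=0$, so $Qu^\top=0$. Thus its derivative along $u$ is constant.

Letting the support shrink shows that the derivative of $V^*$ along $u$ is constant too. So $u\alpha$ is the same for all $\alpha\in\mathcal V^*$. Every $u\sim0$ therefore annihilates $D^*$, as required. ∎

The Krylov subspace contains all value vectors, and hence contains $D^*$. Two examples show how much can be gained.

*Decision-lossless versus Krylov.* Split the states into halves $\mathcal S_0$ and $\mathcal S_1$. Action $a\in\{0,1\}$ earns 1 in $\mathcal S_a$ and 0 elsewhere. The next state is uniform, and the observation names its half. In every POMDP close enough to this one, it is optimal from the second step on to play the last observation. So $V^*$ is a maximum of two vectors, and one dimension suffices. Yet almost every such POMDP has Krylov dimension $n$, because having a smaller dimension is a nontrivial polynomial condition on the parameters.

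*Nonlinear versus linear.* Let states and actions be $1,\dots,n$, with uniform transitions and a single observation. Set $R^1=\frac12\mathbf 1$ and
$$R^{a+1}(s)-R^a(s)=\big(1-a/n-[s\le a]\big)/(2n).$$
Action $a$ is uniquely optimal near $e_a$, so a decision-lossless linear compression needs $n-1$ dimensions. Let $P_b$ be the piecewise linear cumulative distribution function of $b$ on $[0,n]$, and let $f(b)$ be the unique solution of $P_b(x)+x/n=1$. This $f$ is continuous and one-dimensional, and action $\lceil f(b)\rceil$ is optimal.

## 4 Lossy Compressions

Theorem 1 lets us benefit from a compression without finding it. Table 1 runs value iteration on a grid of sparse vectors. Interpolating a grid to obtain an upper bound is a standard method [5, 8]. Our contribution is the guarantee for this particular grid, which holds even if every belief the agent encounters has full support.

> 1. Set $N=\lceil9(k+1)H^2/\epsilon\rceil$. Let $G$ consist of all $g\ge0$ with $|g|\le1$ that have at most $k+1$ nonzero entries, each a multiple of $1/N$.
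> 2. Set $V_0(b)=H|b|$.
> 3. For $j=0,\dots,\lceil H\ln(6H/\epsilon)\rceil-1$: compute $(\mathcal LV_j)(g)$ for each $g\in G$, round it up to a multiple of $\epsilon|g|/(3H)$, and let $V_{j+1}$ be the envelope of these values.
> 4. Return the last iterate $\hat V$.

Table 1: Value iteration on sparse beliefs, for $0<\epsilon\le1$

Below, *time $\tau$* means $(nH/\epsilon)^{O(k+1)}$ times a polynomial in the size of the rational input.

### 4.1 Max-norm Error Bound

**Theorem 3** *Table 1 runs in time $\tau$ and returns $\hat V\ge V^*$. Its error $\eta=\max_{b\in\Delta}[\hat V(b)-V^*(b)]$ satisfies both of the following.*

*(a) $\eta\le H\ell(f)+\epsilon$ for every compression $f$ of dimension $k$.*

*(b) $\eta\le2B+\epsilon$ for every linear compressed model of dimension $k$, where $B$ is the bound in Eq. 1.*

*The policy that is greedy with respect to $\hat V$ loses at most $\gamma H\eta$ from every belief.*

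**Proof** We have $|G|\le(nN+1)^{k+1}$. Each iteration solves $|G||\mathcal A||\mathcal Z|$ LPs in $|G|$ variables, and rounding keeps the numbers of polynomial length. This gives the running time. Since $E_G\mathcal LV^*=E_GV^*\ge V^*$, induction gives $V^*\le V_j\le H+\epsilon$.

For the error, consider any compact convex $\Gamma\subseteq[-H,2H]^{\mathcal S}$, and suppose $U=U_\Gamma$ satisfies $|\mathcal LU-U|\le\rho$. We claim that
$$\eta\le H\big(\ell_\Gamma(f)+2\rho\big)+\epsilon.\tag{5}$$

Rounding down writes each $b\in\Delta_k$ as $g+y$, where $g\in G$, $y\ge0$ and $|y|\le(k+1)/N$. Thus
$$(E_GU)(b)\le U(g)+\sum_sy_sU(e_s)\le U(b)+3H|y|\le U(b)+\frac{\epsilon}{3H}.$$
Together with Theorem 1, this gives $E_GU\le U+\ell_\Gamma(f)+\epsilon/(3H)$ on all of $\Delta$. Consequently, $V_j\le U+c$ implies
$$V_{j+1}\le U+\gamma c+\rho+\ell_\Gamma(f)+\frac{2\epsilon}{3H}.$$
We may start with $c=2H$, and $2H\gamma^j\le\epsilon/3$ at the last iterate. Hence $\hat V\le U+H(\rho+\ell_\Gamma(f))+\epsilon$. The contraction property gives $U\le V^*+H\rho$, which proves Eq. 5.

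For (a), take $\Gamma=\mathcal V$ and $\rho=0$.

Part (b) is trivial if $B\ge H$. Otherwise, let $\Gamma$ be the closed convex hull of the vectors $F\tilde\alpha^\pi$. It lies in $[-H,2H]^{\mathcal S}$ by Eq. 1. It also lies in the range of $F$, so $\ell_\Gamma(F)=0$. For each plan,
$$\Big\|F\tilde\alpha^\pi-R^a-\gamma\sum_zT^{a,z}F\tilde\alpha^{\pi_z}\Big\|_\infty\le B/H.$$
Multiplying by $b$ and taking suprema over plans gives $|\mathcal LU-U|\le B/H$. Now apply Eq. 5.

Finally, one-step lookahead with $\hat V$ overestimates each optimal action value by an amount in $[0,\gamma\eta]$. Each greedy action therefore loses at most $\gamma\eta$, and the discounted sum of these losses is at most $\gamma H\eta$. ∎

In particular, for fixed $k$, a POMDP with a decision-lossless compression of dimension $k$ can be solved to accuracy $\epsilon$ in time polynomial in its size, $H$ and $1/\epsilon$. The bound in (a) involves no transition residual, no factor $|\mathcal Z|$ and no stability assumption.

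### 4.2 Finding a Linear Compression

Sometimes the compression itself is wanted. Define
$$w(F)=\sup\{V^*(b)-V^*(b'):\ b,b'\in\Delta,\ bF=b'F\}.$$
Eq. 1 gives $w(F)\le2B$. Also $\ell(F)\le w(F)$: by the minimax theorem, some plan earns at least the minimum of $V^*$ over a fiber at every belief in that fiber.

We search for $F$ by guessing its anchors. Each state is then matched, independently of the others, with a combination of anchors that has the same effect on $\hat V$.

**Theorem 4** *In time $\tau$ one can compute a matrix $\hat F$ with at most $k$ columns such that, for every $F$ with $k$ columns,*
$$\ell(\hat F)\le w(\hat F)\le90H\sqrt{(k+1)\,w(F)}+\epsilon.$$

**Proof** Run Table 1 with accuracy $\epsilon_0=\epsilon^2/(90^2H^2(k+1))$, and put $\theta=H(k+1)/N$.

We form one candidate for each nonempty set $I$ of at most $k+1$ states and each power $t$ of $1/2$ in $[\epsilon_0/(k+1),1]$. For each state $s$, choose $c'_s$ to minimize
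$$\max_{g\in G}\big|\hat V(g+t\mathbf 1_I+te_s)-\hat V(g+t\mathbf 1_I+tc')\big|.\tag{6}$$
Here $\mathbf 1_I$ is the indicator of $I$, and $c'$ ranges over vectors supported on $I$ whose entries lie in $[-1,1]$, are multiples of $1/N$, and sum to 1. Let $C'$ have rows $c'_s$. The candidate $F'$ consists of all but one of the columns of $C'$ indexed by $I$. It has the same fibers as $C'$, since the rows sum to 1.

Fix $F$, with $d$ as in Section 2.3, and put $w=w(F)$ and $\bar w=w+\epsilon_0$. Each of $w$, $\eta$ and $\theta$ is at most $H\bar w$. We may assume $d\bar w\le1/16$, since otherwise the claimed bound exceeds $H$. Consider the candidate for which $I$ is an anchor set of $F$ and
$$\sqrt{\bar w/d}\le t\le2\sqrt{\bar w/d}\le1/(2d).$$

*One small step.* Round the entries of $c_s$ from Eq. 2 up or down, preserving their sum. This shows that the minimum of Eq. 6 is at most $2w+2\eta+\theta$, because all its arguments have mass at most 2.

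Any $y\ge0$ with $|y|\le1$ is equivalent to a nonnegative vector with at most $d$ nonzero entries, which rounds down to some $g\in G$. Replacing $g$ by $y$ and $\hat V$ by $V^*$ in Eq. 6 costs at most $4w+2\theta+2\eta$. Replacing $e_s$ by $c_s$ costs at most $2w$. Hence
$$\big|V^*(y+t\mathbf 1_I+tc_s)-V^*(y+t\mathbf 1_I+tc'_s)\big|\le8w+4\eta+3\theta\le15H\bar w.$$
Let $p\ge2t\mathbf 1_I$ be a belief, and let $K$ be the convex hull of the vectors $\pm(c_s-c'_s)$. Apply the last inequality with $y=p-t\mathbf 1_I-tc_s$ and with $y=p-t\mathbf 1_I-tc'_s$. Convexity then gives
$$V^*(p+tu)\le V^*(p)+15H\bar w\qquad\text{for all }u\in K.\tag{7}$$

*Crossing a fiber.* Suppose $bC'=b'C'$. Then $b-b'\sim(b-b')(C-C')\in2K$. For $j=0,\dots,2/t$, set
$$p_j=(1-2td)\big(b'+\tfrac{jt}{2}(b-b')\big)+2t\mathbf 1_I.$$
Each $p_{j+1}$ is equivalent to a belief $p_j+tu$ with $u\in K$. By Eq. 7, $V^*$ rises by at most $16H\bar w$ per step. At the two ends it is within $2tdH$ of $V^*(b')$ and $V^*(b)$. Therefore
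$$w(F')\le32H\bar w/t+4tdH\le40H\sqrt{d\bar w}.$$

*Selecting a candidate.* For any candidate $F'$, compute by LPs
$$\hat w(F')=\max_{g\in G}\Big[\hat V(g)-\min\{\hat V(y):y\ge0,\ yC'=gC'\}\Big].$$
Clearly $\hat w(F')\le w(F')+\eta$. Conversely, the maximum of $V^*$ on a fiber is attained at a vertex $b\in\Delta_k$. Round $b/2$ up to $g=b/2+y\in G$, and compare $g$ with $b'/2+y$ for any $b'$ in that fiber. This gives $\hat w(F')\ge w(F')/2-\theta-\eta$.

The candidate $\hat F$ minimizing $\hat w$ thus satisfies
$$w(\hat F)\le80H\sqrt{d\bar w}+4\eta+2\theta\le90H\sqrt{(k+1)\bar w}.$$
The choice of $\epsilon_0$ completes the bound, and every enumeration above fits in time $\tau$. ∎

If $F$ is decision-lossless, Theorem 2 shows that appending one vector of $\mathcal V^*$ to it makes $w=0$. So we can find a linear compression with loss at most $\epsilon$ whose dimension exceeds the optimum of Theorem 2 by at most one.

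### 4.3 Acting with a Compression

A compression that does not predict itself has no obvious update rule, and the greedy policy of Theorem 3 tracks the full belief. For linear compressions this can be avoided, using the LP from bounded policy iteration [12].

**Theorem 5** *For every $F$ with $k$ columns, there is a stochastic finite-state controller with $O((k+1)H^2/\epsilon)^{k+1}$ nodes that loses at most $H\ell(F)+\epsilon$ from every belief $b$. Its initial node depends only on $bF$. Given $F$ and the output of Table 1, such a controller with loss at most $H(\ell(F)+2\eta)+\epsilon$ can be computed in time $\tau$.*

**Proof** Take anchors $I$ for $F$, and let $t=1/\lceil4dH^2/\epsilon\rceil$. The nodes are the vectors $x\in(t\mathbb Z\cap[-1,1])^I$ whose sum lies in $[1,1+dt]$ and for which $P_x=\{v\ge0:v\sim x\}$ is nonempty. A belief $b$ starts at the node $x$ obtained by rounding $bC$ up. Then $y=x-bC$ satisfies $y\ge0$, $|y|\le dt$ and $b+y\in P_x$.

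For each node, choose $\alpha_x\in[0,H]^{\mathcal S}$ such that $b\alpha_x\le\hat V(b)$ on $\Delta$ and
$$\hat V(v)-v\alpha_x\le(\ell(F)+\eta)(1+dt)\quad\text{on }P_x.$$
The definition of $\ell(F)$ supplies such a vector. To compute one, impose the first condition on $G$ and minimize the largest left side over the vertices of $P_x$. This is an LP. For the existence claim, use $\hat V=V^*$ and $\eta=0$.

Let $U(b)=\max_xb\alpha_x$. We have $V^*(b)\le V^*(b+y)$, $y\alpha_x\le dtH$ and $\ell(F)+\eta\le3H$. So the initial node of $b$ satisfies
$$V^*(b)-b\alpha_x\le\delta:=\ell(F)+\eta+4dtH.$$
Thus $V^*\le U+\delta$, and for all nodes $x$ and beliefs $b$,
$$b\alpha_x\le(\mathcal LV^*)(b)+\eta\le(\mathcal LU)(b)+\gamma\delta+\eta.$$

By the minimax theorem, some mixture of the vectors $R^a+\gamma\sum_zT^{a,z}\alpha_{x_z}$ dominates $\alpha_x-(\gamma\delta+\eta)\mathbf 1$. Use this mixture to choose the action and successor at node $x$. It can be found by an LP in the probabilities of $a$, and of $(a,x')$ given $z$. Iterating the inequality shows that node $x$ has value at least $\alpha_x-H(\gamma\delta+\eta)\mathbf 1$. The total loss is at most $\delta+H(\gamma\delta+\eta)=H(\delta+\eta)$. ∎

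## 5 Lower Bounds

When the whole process has rank $k$, the power of $n$ in the running time need not grow with $k$ [4]. Under our weaker hypothesis it must. The factor $H$ in Theorem 3(a) is also essentially necessary.

**Theorem 6** *(a) Assume the randomized exponential time hypothesis. For no function $\phi$ can one estimate $V^*(b_0)$ within $\epsilon$ in time $\phi(k,H,1/\epsilon)M^{o(k)}$ on all POMDPs of size $M$ that have a decision-lossless linear compression of dimension $k$.*

*(b) Fix $0<c\le1$, and let $f$ be constant. Estimating $V^*(b_0)$ within $H^{1-c}\ell(f)+1$ is NP-hard, even when $H$ is given in unary.*

**Proof** (a) Under the hypothesis, there is $c_0>0$ such that 3SAT with $m$ clauses and at most one solution has no randomized $2^{c_0m}$-time algorithm. This follows from isolation [3] and sparsification [7]. The latter writes a formula as a disjunction of sparse formulas on the same variables, and so preserves the promise.

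Split the clauses into $q\ge2$ nearly equal groups, called *colors*. Let $X_{ij}$ be the variables shared by colors $i$ and $j$. Put $\xi=1/(8q)$ and $H=16q^3$. Color $i$ has a waiting state $o_i$, and a state $(i,\sigma)$ for each assignment $\sigma$ to its variables that satisfies its clauses. There are also two bit states and an absorbing end state.

An action consists of a move and a guess. A bit state pays 1 for guessing its bit, and then ends. The moves act on colored states as follows.

- *Select*$(i,\sigma)$ sends $o_i$ to $(i,\sigma)$ and fixes the other colored states.
- *Quit*$(j)$ pays $\gamma(1-\xi)$ in color $j$ and $\gamma$ in the other colors, and ends.
- *Test* ends from a waiting state. From $(i,\sigma)$, it draws $j\ne i$ and $r\in\{0,1\}^{X_{ij}}$ uniformly, emits $(\{i,j\},r)$, and enters the bit state $\langle r,\sigma|_{X_{ij}}\rangle\bmod2$.

All other rewards are zero and all other observations are blank. The size is $M=(q2^{m/q})^{O(1)}$.

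Consider any belief, with mass $\mu_i$ on color $i$. The first guess affects only the initial bit states, so these can be treated separately. On the colored states, quitting at once earns $\gamma(\sum_i\mu_i-\xi\min_i\mu_i)$.

Suppose an optimal deterministic plan earns more. It must make some selections and then test. Define the *error* of a state at test time as the probability that it goes unpaid. The total unpaid mass is less than $\xi\min_i\mu_i$. So in every color, more than half the mass lies on states of error less than $2\xi$.

Two states of different colors that disagree on a shared variable have errors summing to at least $1/(2(q-1))>4\xi$. Hence any choice of low-error states, one per color, gives a solution of the formula. By uniqueness, these states are the restrictions $\sigma_i^*$ of a single solution.

These states hold a majority in each color, so guessing according to the solution is optimal after every test observation. Given those guesses, it is optimal to select only states $(i,\sigma_i^*)$.

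Every belief therefore has an optimal vector in the span of the following at most $2q+3$ vectors:

- the indicators of the $q$ colors, the $q$ waiting states and the two bit states;
- if a solution exists, the success probabilities of its guesses on the states $(i,\sigma)$.

This is a decision-lossless linear compression with $k=2q+3$.

Let $b_0$ be uniform on the waiting states. If there is no solution, then $V^*(b_0)=\gamma(1-\xi/q)$. Otherwise $V^*(b_0)\ge\gamma^{q+1}\ge\gamma(1-\xi/(2q))$. Accuracy $1/(100q^2)$ separates the cases. For a large enough constant $q$, the assumed algorithm would run in time $2^{c_0m}$, a contradiction.

(b) Take a formula with $\nu$ variables and $m$ clauses. Play proceeds in rounds of $\nu$ steps, and the only observation is a signal that a new round has begun. Each round draws a hidden uniform clause. The agent assigns the variables in order, and earns 1 at the last step if the clause is satisfied. The state records the clause, the step, and whether the clause is satisfied so far.

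Waiting for the next signal and then playing optimally loses at most 1 from any belief, so $\ell(f)\le1$. At the start of a round, $V^*(b_0)=p\gamma^{\nu-1}/(1-\gamma^\nu)$, where $p$ is the largest satisfiable fraction of the clauses. For $H\ge2\nu$, the cases $p=1$ and $p\le1-1/m$ differ by at least $H/(2\nu m)$. With $H=\lceil(10\nu m)^{1/c}\rceil$, the permitted error is at most $H/(5\nu m)$, which separates them. ∎

## 6 Concluding Remarks

We have shown that a compression need not predict rewards, observations or its own successor for a POMDP to be tractable. It is enough that some continuous summary of fixed dimension determines a good plan. Sparse beliefs then give the value function within an essentially optimal factor of that summary's loss.

Several questions remain. The greedy policy loses a further factor of $H$, and Theorem 4 loses a square root; we do not know whether either loss is necessary. We recover only linear compressions explicitly, although Theorem 3 competes with nonlinear ones. Finally, our algorithms enumerate states, so extending them to factored POMDPs will require an implicit representation of the sparse grid.
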